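\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\F{\mathbb{F}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Optimal Sample Complexity of Point-to-Subspace Bias Detection, with a Threshold at Three Times the Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bias audit asks whether the histogram of a subgroup lies within a tolerance $\Delta$ of an admissible reference histogram, in the supremum norm. The number of bins is exponential in the number of features, so only a few can be read. Suppose that the references form a convex set of dimension $d$, and that bias must be detected, with probability $1-\delta$, whenever each reference is off by more than $\kappa\Delta$ in an $\epsilon$ fraction of the bins. We determine the optimal number of reads, up to a constant factor, for every fixed $\kappa\ne3$. It is $\Theta((d+\log\frac1\delta)/\epsilon)$ for $1\le\kappa<3$, and $\Theta((d/\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ for $\kappa>3$. The second rate is below the $d/\epsilon$ rate known from random convex programming, and is attained by a new adaptive scheme with one-sided error. Both lower bounds hold for adaptive testers with two-sided error. At $\kappa=3$, our bounds are within a factor $O(\log\log\frac1\epsilon)$ of each other.
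\end{abstract}

\section{Introduction}\label{sec:intro}

Under regulation such as the European AI Act, data and decisions have to be examined for bias. The comparison with a reference population is repeated for many subgroups, and the reference is itself uncertain. It therefore matters how much of a histogram an auditor must inspect, and how this depends on the uncertainty in the reference.

Martinez Matilla and Marecek \cite{MM} cast the comparison as a point-to-subspace query in the supremum norm. Their main theorem concerns one reference histogram on $n$ features, with tolerance $\Delta$ in each bin. It states that
\begin{equation}\label{eq:old}
O\Big(\frac{n\log n}{\epsilon}\log\frac{n\log n}{\epsilon}+\frac1\epsilon\log\frac1\delta\Big)
\end{equation}
uniformly sampled bins detect an $\epsilon$ fraction of violations with probability $1-\delta$. It follows Mare\v{c}ek et al.\ \cite{MMKG}, where the references form a $d$-dimensional subspace and the bound is \eqref{eq:old} with $d$ in place of $n$.

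Two improvements of \eqref{eq:old} are already available, and we claim neither. For a single reference, it is folklore that $\lceil\epsilon^{-1}\log(1/\delta)\rceil$ samples suffice. For a convex set of references of dimension $d$, the query is a convex feasibility problem, and
\begin{equation}\label{eq:known}
O\Big(\frac d\epsilon+\frac1\epsilon\log\frac1\delta\Big)
\end{equation}
samples suffice. This is the rate of random convex programs \cite{CG,Cal}, of testers for LP-type problems \cite{ES}, and of stable sample compression \cite{BHMZ}. It is the best earlier bound that we know of. Lower bounds for testing feasibility are studied in \cite{ES,BFH}, where the constraints themselves are unknown. An auditor has more power, since the references are known and the bins can be chosen accordingly. Chosen queries are also studied for the different tasks of regression \cite{HK,MMWY} and of reconstruction under bounded noise \cite{FMN}.

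Here, we determine when \eqref{eq:known} can be improved. The answer depends on the ratio $\kappa$ between the deviations that must be detected and those that are tolerated. For fixed $\kappa<3$, no tester improves on \eqref{eq:known}. For fixed $\kappa>3$, the optimal coefficient of $d$ drops from $1/\epsilon$ to $1/(\epsilon\log(1/\epsilon))$. The main new tool is a small set of bins, chosen to minimise the volume of a polytope. We show that this volume is stable even when many more bins are added.

\subsection{Notation}
Logarithms are natural, and $c,C$ denote positive absolute constants. Further,
\begin{align*}
[N]&\triangleq\{1,\dots,N\},\text{ the bins of the joint histogram of the $n$ features},\\
\Sigma_N&\triangleq\text{the set of probability vectors in $\R^N$},\\
A&\triangleq\text{a non-empty compact convex subset of $\Sigma_N$, the references},\\
L&\triangleq\operatorname{span}(A-A),\text{ so that }\dim A=\dim L,\\
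\vol&\triangleq\text{Lebesgue measure on $L$ and its translates},\\
P_U&\triangleq\{z\in L:|z_i|\le1\text{ for all }i\in U\},\text{ for }U\subseteq[N].
\end{align*}

\section{A Motivating Example and Problem Definition}\label{sec:problem}

Suppose that a census provides a histogram of age, income and education for each of $d+1$ regions. An auditor examines a group of loan applicants whose regional composition is unknown. Every mixture of the regional histograms is then an admissible reference, so $A$ is their convex hull and $\dim A\le d$. Allowing for a survey error $\Delta>0$ in each bin, the acceptable histograms form the set
\[
V=\{\alpha\in\Sigma_N:\|\alpha-a\|_\infty\le\Delta\text{ for some }a\in A\}.
\]
When $A$ is a single point, $V$ is the subspace of measures of \cite{MM}.

\begin{defn}\label{def:far}
Let $\kappa\ge1$. A test measure $\alpha\in\Sigma_N$ is $(\epsilon,\kappa)$-far if, for every $a\in A$, at least $\epsilon N$ bins $i$ satisfy $|\alpha_i-a_i|>\kappa\Delta$.
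\end{defn}

\begin{defn}
A tester knows $A,\Delta,\kappa,\epsilon,\delta$ and reads entries $\alpha_i$ of its choice, possibly adaptively and at random. With probability at least $1-\delta$, it must return TRUE if $\alpha\in V$, and FALSE if $\alpha$ is $(\epsilon,\kappa)$-far. It is one-sided if it always returns TRUE on $V$. We write $s^*=s^*(d,\kappa,\epsilon,\delta)$ for the least $s$ such that, for every $N$, every $\Delta>0$ and every $A$ with $\dim A\le d$, some tester makes at most $s$ reads.
\end{defn}

The setting of \cite{MM} is $d=0$, $\kappa=1$. The hypothesis there is printed as an upper bound $\epsilon N$ on the number of violations. The accompanying proof uses exactly $\epsilon N$ violations, and it is a lower bound that makes detection possible, so we use the lower bound.

Call a set of bins $U$ \emph{consistent} if some $a\in A$ has $|\alpha_i-a_i|\le\Delta$ for all $i\in U$. A tester that returns FALSE only after reading an inconsistent set is one-sided. The schemes of \cite{MM,MMKG} check a uniform sample for consistency.

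From now on we take $\Delta=1$ and allow $A$ and $\alpha$ to lie anywhere in $\R^N$. For upper bounds, this follows by rescaling. For lower bounds, suppose that all vectors in a construction have entries in $[-B,B]$. The affine map
\[
y\mapsto\frac{1}{2BN}\,(B+y_1,\dots,B+y_N,\,B-y_1,\dots,B-y_N)
\]
sends them to $\Sigma_{2N}$. With $\Delta=1/(2BN)$, it preserves $\dim A$, membership in $V$ and Definition~\ref{def:far}. A read of the image can be simulated by one read of $y$. Our lower bounds therefore hold for probability histograms.

\section{Further Definitions and Tools}\label{sec:tools}

We use the following published results. Here $d=\dim L\ge1$.

\subsection{Sections of convex sets}

Let $K$ be a closed convex set with non-empty interior in a translate of $L$, and let the coordinate $i$ be non-constant on $K$. If the sections $K\cap\{x_i=t\}$ are bounded, their $(d-1)$-dimensional volume is a log-concave function of $t$. If $K$ is bounded and $X$ is uniform on $K$, then $t\mapsto\PP(X_i>t)$ is log-concave too \cite{Pre}. In that case, Gr\"unbaum's inequality \cite{Gru} gives
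\begin{equation}\label{eq:grunbaum}
\PP(X_i>\E X_i)\le1-1/e.
\end{equation}

\subsection{Nets and norming sets}

The ranges $\{i:z_i>1\}$, $z\in L$, are traces of half-spaces in dimension $d$, and so have VC dimension at most $d+1$. Let $\epsilon\le1/2$. By the $\epsilon$-net theorem \cite{HW,BEHW}, some set $R$ of $O(\frac d\epsilon\log\frac1\epsilon)$ bins meets every such range of size at least $\epsilon N/4$. Applying this to $z$ and $-z$, we get, for an absolute constant $C_0$,
\begin{equation}\label{eq:net}
|R|\le C_0d\epsilon^{-2},\qquad \#\{i:|z_i|>1\}<\epsilon N/2\quad\text{for all }z\in P_R.
\end{equation}

By Krieg, Pozharska, Ullrich and Ullrich \cite[Theorem 2]{KPUU}, there are bins $i_1,\dots,i_{2d}$, not necessarily distinct, with
\begin{equation}\label{eq:kpuu}
\|z\|_\infty\le42\Big(\sum_{j=1}^{2d}z_{i_j}^2\Big)^{1/2}\quad\text{for all }z\in L.
\end{equation}

\subsection{Waiting for successes}

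Suppose that each of $s$ trials succeeds with conditional probability at least $p$, given the past. The number of successes stochastically dominates a binomial variable, so Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
sp\ge2K+8\log(1/\delta)\quad\Longrightarrow\quad\PP(\text{fewer than $K$ successes})\le\delta.
\end{equation}

\section{A Subsampling Scheme}\label{sec:scheme}

Checking a uniform sample cannot improve on $d/\epsilon$, however large $\kappa$ is.

\begin{example}
Let $d\ge1$, $\epsilon\le1/2$, $M=2\kappa+1$ and $N=\lfloor d/(2\epsilon)\rfloor$. Let $A$ consist of the $a\in[0,M]^d\times\{0\}^{N-d}$ with $\sum_ia_i\le Md/4$. Let $\alpha$ equal $M$ on the first $d$ bins and $0$ elsewhere. Each $a\in A$ is below $M/2$ in at least $d/2$ of these bins, so $\alpha$ is $(\epsilon,\kappa)$-far. However, any set containing at most $d/4$ of these bins is consistent. By Markov's inequality, a uniform sample of size at most $N/8$ is consistent with probability at least $1/2$.
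\end{example}

Our scheme keeps a convex body of candidate references and tests its centroid on random bins, as in the centre-of-gravity method \cite{Lev,New}. Finding a violation costs about $1/\epsilon$ reads, whereas reading a chosen bin costs one. We therefore use chosen reads to ensure that each violation removes almost all of the body. This idea comes from the trade-off between membership and equivalence queries in exact learning \cite{BGHM}. The difficulty here is to keep the total drop in log-volume linear in $d$.

Let $d=\dim A\ge1$, $\kappa\ge3$ and $\epsilon\le2^{-8}$. Put
\begin{equation}\label{eq:params}
q=\sqrt\epsilon,\qquad\sigma=\frac1{\log(1/\epsilon)},\qquad
\rho=\min\{1,\max\{\kappa-3,\sigma\}\},\qquad\eta=\frac\rho4.
\end{equation}
Then $q\le1/16$ and $\epsilon\le\eta\le1/4$.

\begin{defn}
Let $m=\lceil d/q\rceil$. An anchor set is a set $S\subseteq[N]$ that minimises $\vol P_S$ subject to $|S|\le m$.
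\end{defn}

Some $d$ coordinates determine the elements of $L$, so the minimum is finite and $P_S$ is bounded. Fix an anchor set $S$, and a set $R$ as in \eqref{eq:net}. The set $R$ serves only to shape the bodies below, and need not be read. For $U\supseteq S$, define the compact convex set
\[
W(U)=\{x\in A+\eta P_{R\cup S}:|x_i-\alpha_i|\le1+\eta\text{ for all }i\in U\}.
\]
If $a\in A$ witnesses that $U$ is consistent, then
\begin{equation}\label{eq:inside}
a+\eta P_{R\cup U}\subseteq W(U),
\end{equation}
and in particular $W(U)$ has positive volume.

\begin{defn}
Let $U\supseteq S$ be consistent, and let $X$ be uniform on $W(U)$. A bin $i$ is settled if $\PP(X_i\in I)\ge1-q$ for some closed interval $I$ of length $2+2\eta$.
\end{defn}

Whether a bin is settled depends only on entries of $\alpha$ in $U$. The scheme is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Anchored point-to-subspace query}\label{alg:main}
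\textbf{Input}: References $A$, access to the test measure $\alpha$

\textbf{Parameters}: $\kappa$, $\epsilon$, number of random draws $s$

\textbf{Output}: TRUE/FALSE
\begin{algorithmic}[1]
\STATE Read the bins of $S$, and set $U\gets S$.
\WHILE{$U$ is consistent}
\IF{some bin is not settled}
\STATE Read one such bin and add it to $U$.
\ELSIF{fewer than $s$ bins have been drawn}
\STATE Draw $i\in[N]$ uniformly and read it. Let $\bar x$ be the centroid of $W(U)$.
\STATE If $|\alpha_i-\bar x_i|>\kappa-\eta$, add $i$ to $U$.
\ELSE
\RETURN TRUE
\ENDIF
\ENDWHILE
\RETURN FALSE
\end{algorithmic}
\end{algorithm}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $d\ge0$, $\kappa\ge1$, $0<\epsilon\le2^{-8}$ and $0<\delta\le1/3$.
\begin{enumerate}
\item[(i)] With constants depending only on $\kappa$,
\[
s^*=\begin{cases}
\Theta\Big(\dfrac d\epsilon+\dfrac1\epsilon\log\dfrac1\delta\Big)&\text{if }1\le\kappa<3,\\[3mm]
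\Theta\Big(\dfrac d{\epsilon\log(1/\epsilon)}+\dfrac1\epsilon\log\dfrac1\delta\Big)&\text{if }\kappa>3.
\end{cases}
\]
\item[(ii)] For all $\kappa\ge3$, with $\rho$ as in \eqref{eq:params},
\[
s^*\le C\Big(\frac{d\log(e/\rho)}{\epsilon\log(1/\epsilon)}+\frac1\epsilon\log\frac1\delta\Big).
\]
\item[(iii)] For all $\kappa\ge1$,
\[
c\Big(d+\frac d{\kappa^2\epsilon\log(1/\epsilon)}+\frac1\epsilon\log\frac1\delta\Big)\le s^*\le
C\Big(d+\frac d{\kappa^2\epsilon}+\frac1\epsilon\log\frac1\delta\Big).
\]
\end{enumerate}
All upper bounds are attained by one-sided testers. The tester in (iii) is non-adaptive.
\end{theorem}

None of the bounds depends on the number of features or bins. We first study anchor sets and prove (ii), which contains the upper bound in (i) for $\kappa>3$. We then prove the other upper bounds, and finally the lower bounds.

If $A$ is a point, $s$ uniform draws miss all violations of a far measure with probability at most $(1-\epsilon)^s$. This gives all the upper bounds in that case. Since they increase with $d$, we may assume $\dim A=d\ge1$ when proving them.

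\subsection{Anchor sets}

\begin{lemma}\label{lem:anchor}
If $X$ is uniform on $P_S$, then $\PP(|X_i|>t)\le q^t$ for all $i\in[N]$ and $t\ge1$.
\end{lemma}

\begin{proof}
We may assume that coordinate $i$ does not vanish on $L$. The function $t\mapsto\PP(|X_i|>t)=2\PP(X_i>t)$ is log-concave on $[0,\infty)$ and equals $1$ at $0$. It therefore suffices to treat $t=1$.

Put $T=S\cup\{i\}$ and $v=\vol P_T$, so that $\PP(|X_i|>1)=1-v/\vol P_S$. If $|T|\le m$, this is zero by the minimality of $S$. Otherwise $|T|=m+1$, and we claim that
\begin{equation}\label{eq:exchange}
\vol P_{T\setminus\{j\}}\le(1+q)v\quad\text{for some }j\in T.
\end{equation}
Given the claim, minimality yields $\vol P_S\le(1+q)v$, which proves the lemma.

The claim is clear if some coordinate in $T$ vanishes on $L$. Otherwise, for $j\in T$, let $g_j(t)$ be the volume of the section $P_{T\setminus\{j\}}\cap\{z_j=t\}$, normalised so that
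\[
\vol\{z\in P_{T\setminus\{j\}}:|z_j|\le u\}=\int_0^ug_j(t)\,dt.
\]
These sections are bounded because $P_T$ is. The function $g_j$ is even and log-concave, hence non-increasing on $[0,\infty)$. Since $\int_0^1g_j=v$, we have $g_j(0)\ge v$. Let $\gamma_j=\lim_{t\downarrow1}g_j(t)$.

For $h>0$, the sets $\{z\in P_{T\setminus\{j\}}:1<|z_j|\le1+h\}$, $j\in T$, are disjoint subsets of $(1+h)P_T\setminus P_T$. Thus
\[
\sum_{j\in T}\int_1^{1+h}g_j\le\big((1+h)^d-1\big)v.
\]
Dividing by $h$ and letting $h\downarrow0$ gives $\sum_j\gamma_j\le dv$. Some $j$ therefore has $\gamma_j\le dv/m\le qv$. For $1<u<t$, log-concavity gives $g_j(t)\le g_j(u)\,(g_j(u)/g_j(0))^{(t-u)/u}$. Letting $u\downarrow1$, we get
\[
g_j(t)\le qv\,q^{t-1}\le qv\,e^{-(t-1)}.
\]
Hence $\int_1^\infty g_j\le qv$, which is \eqref{eq:exchange}.
\end{proof}

The next lemma is the stability property. Its proof uses rounding and the pigeonhole principle, as in the partial colouring method \cite{Spe}.

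\begin{lemma}\label{lem:stable}
If $k\ge1$ and $T\subseteq[N]$ satisfies $|T|\le d\epsilon^{-k}$, then
\[
\vol P_{S\cup T}\ge(8e^4k)^{-d}\vol P_S.
\]
\end{lemma}

\begin{proof}
Let $y=\epsilon^k$ and $t=4k$, so that $q^t=y^2$ and $|T|\le d/y$. Let $X$ be uniform on $P_S$. For $i\in T$, let $\xi_i$ be the integer nearest to $X_i/(2t)$, with ties broken towards zero. By Lemma~\ref{lem:anchor},
\[
\E|\xi_i|=\sum_{j\ge1}\PP\big(|X_i|>(2j-1)t\big)\le\sum_{j\ge1}y^{2(2j-1)}\le2y^2.
\]
Hence $\E\|\xi\|_1\le2dy$, and Jensen's inequality gives $\E\,y^{\|\xi\|_1}\ge y^{2dy}\ge e^{-d}$. On the other hand,
\[
\sum_{w\in\mathbb Z^T}y^{\|w\|_1}=\Big(\frac{1+y}{1-y}\Big)^{|T|}\le e^{3y|T|}\le e^{3d}.
\]
So $\PP(\xi=w)\ge e^{-4d}$ for some $w$. Let $E\subseteq P_S$ be the set on which $\xi=w$, and fix $x\in E$. Two points of $E$ differ by at most $2$ in each coordinate of $S$, and by at most $2t$ in each coordinate of $T$. Therefore $(E-x)/(2t)\subseteq P_{S\cup T}$, and comparing volumes finishes the proof.
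\end{proof}

\subsection{Analysis of the scheme}

\begin{lemma}\label{lem:cut}
Let $U\supseteq S$ be consistent, let $X$ be uniform on $W(U)$ with mean $\bar x$, and put $\lambda=2+2\eta$. If bin $i$ is settled, then each of the events $X_i-\bar x_i>\lambda-\sigma$ and $\bar x_i-X_i>\lambda-\sigma$ has probability at most $q$.
\end{lemma}

\begin{proof}
We may assume that $X_i$ is not constant and, by reflection, consider only the first event. Let $F(t)=\PP(X_i-\bar x_i>t)$, and suppose that $F(\lambda-\sigma)>q$. Take an interval of length $\lambda$ that contains $X_i-\bar x_i$ with probability at least $1-q$. Its right endpoint must exceed $\lambda-\sigma$, so its left endpoint exceeds $-\sigma$. Thus $F(-\sigma)\ge15/16$. By \eqref{eq:grunbaum}, $F(0)/F(-\sigma)\le0.7$. Log-concavity now gives
\[
F(\lambda-\sigma)\le F(-\sigma)\Big(\frac{F(0)}{F(-\sigma)}\Big)^{\lambda/\sigma}\le0.7^{2/\sigma}<2^{-1/\sigma}=\epsilon^{\log2}<q,
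\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Algorithm~\ref{alg:main} returns FALSE only on an inconsistent set, so it never does so on $V$. For a constant $k\ge1$, put
\[
\Lambda=d\log\frac{20e^4k}{\eta},\qquad J=\Big\lfloor\frac\Lambda q\Big\rfloor+1,\qquad K=\Big\lfloor\frac{\Lambda}{\log(1/q)}\Big\rfloor+1,
\]
and run the algorithm with $s=\lceil(4K+16\log(1/\delta))/\epsilon\rceil$. Since $\eta\ge\epsilon$,
\[
|R|+J\le C_0d\epsilon^{-2}+d\epsilon^{-1/2}\log(20e^4k/\epsilon)+1.
\]
Fix an absolute constant $k$ large enough that this is at most $d\epsilon^{-k}$ for all $d\ge1$ and $\epsilon\le2^{-8}$.

\emph{Consistency keeps the volume large.} Two points of $W(S)$ differ by an element of $(2+2\eta)P_S$, so $\vol W(S)\le(5/2)^d\vol P_S$. Suppose that $U$ is consistent and $|U\setminus S|\le J$. By \eqref{eq:inside} and Lemma~\ref{lem:stable} with $T=R\cup(U\setminus S)$,
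\begin{equation}\label{eq:floor}
\vol W(U)\ge\Big(\frac{\eta}{8e^4k}\Big)^d\vol P_S\ge e^{-\Lambda}\vol W(S).
\end{equation}

\emph{Each addition reduces the volume.} Adding bin $i$ confines $x_i$ to an interval of length $2+2\eta$. If $i$ is not settled, this multiplies $\vol W(U)$ by at most $1-q$.

Now suppose that a drawn bin $i$ is added. It is settled, because draws occur only when all bins are. Say $\alpha_i>\bar x_i+\kappa-\eta$; the other sign is symmetric. Every $x\in W(U\cup\{i\})$ satisfies
\[
x_i-\bar x_i>\kappa-1-2\eta\ge2+2\eta-\sigma,
\]
where we used $4\eta=\rho\le\kappa-3+\sigma$. By Lemma~\ref{lem:cut}, the volume is multiplied by at most $q$, which is less than $1-q$.

\emph{Number of reads.} Since $(1-q)^J<e^{-\Lambda}$, inequality \eqref{eq:floor} shows that $U$ cannot be consistent after $J$ additions. The algorithm thus makes at most $J$ additions and at most $m+J+s$ reads. We have $\Lambda=O(d\log(e/\rho))$ and $1/q\le1/(\epsilon\log(1/\epsilon))$, so $m+J+s$ obeys the stated bound.

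\emph{Far measures are detected.} Let $\alpha$ be $(\epsilon,\kappa)$-far. At the time of any draw, convexity gives $\bar x=a+\eta z$ with $a\in A$ and $z\in P_R$. At least $\epsilon N$ bins have $|\alpha_i-a_i|>\kappa$. By \eqref{eq:net}, fewer than $\epsilon N/2$ bins have $|z_i|>1$. Each draw is therefore added to $U$ with conditional probability at least $\epsilon/2$.

Since $q^K<e^{-\Lambda}$, inequality \eqref{eq:floor} shows that $U$ cannot be consistent once $K$ drawn bins have been added. So the answer TRUE requires $s$ draws of which fewer than $K$ are added. Count any draws left unmade as successes. By \eqref{eq:chernoff}, the answer TRUE has probability at most $\delta$.
\end{proof}

\subsection{Non-adaptive upper bounds}

\begin{proof}[Proof of the upper bound in (i) for $\kappa<3$]
This is the known bound \eqref{eq:known}, valid for all $\kappa\ge1$. We include the argument of \cite{BHMZ} for completeness. Draw a uniform sample $Z$ of size $s$, in $2(d+1)$ groups of equal size, and return TRUE if $Z$ is consistent. For consistent $U$, let $a(U)$ be the unique witness of least Euclidean norm.

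If $Z$ is consistent, the convex sets
\[
\{a\in A:\|a\|_2<\|a(Z)\|_2,\ |a_i-\alpha_i|\le1\},\qquad i\in Z,
\]
have empty intersection. By Helly's theorem, so do at most $d+1$ of them. Hence $a(U)=a(Z)$ for some union $U$ of $d+1$ groups, and this $a(U)$ satisfies the constraints of the other $s/2$ draws. For a far measure and a fixed choice of groups, the latter event has probability at most $(1-\epsilon)^{s/2}$, by independence. The error probability is thus at most $4^{d+1}e^{-\epsilon s/2}$, which gives \eqref{eq:known}.
\end{proof}

\begin{proof}[Proof of the upper bound in (iii)]
By \eqref{eq:known}, we may assume $\kappa\ge2$. Read the bins of \eqref{eq:kpuu} and $s$ uniform bins, and return TRUE if together they are consistent. The analysis combines \eqref{eq:kpuu} with the perceptron argument \cite{Nov}.

Equip $L$ with the inner product $\langle z,z'\rangle=\sum_{j\le2d}z_{i_j}z'_{i_j}$. By \eqref{eq:kpuu}, there are $f_i\in L$ with $\|f_i\|\le42$ and $z_i=\langle f_i,z\rangle$ for $z\in L$. Let $\alpha$ be far. We may assume that $\{i_1,\dots,i_{2d}\}$ has a witness $a\in A$. Go through the draws in order. Whenever a draw $i$ has $|\alpha_i-a_i|>\kappa$, replace $a$ by the point of $A$ nearest to
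\[
a+\operatorname{sign}(\alpha_i-a_i)\,\frac{\kappa-1}{42^2}\,f_i.
\]
Since $a$ stays in $A$, each draw causes an update with conditional probability at least $\epsilon$.

Suppose that all the reads have a common witness $a^*$. Initially $\|a-a^*\|^2\le8d$. At an update, $\operatorname{sign}(\alpha_i-a_i)(a^*_i-a_i)>\kappa-1$. Projection onto $A$ does not increase the distance to $a^*$, so expanding the square shows that $\|a-a^*\|^2$ drops by at least $(\kappa-1)^2/42^2$. The answer TRUE therefore implies at most $8\cdot42^2d/(\kappa-1)^2$ updates. By \eqref{eq:chernoff}, $s=O((d/\kappa^2+\log(1/\delta))/\epsilon)$ suffices.
\end{proof}

\subsection{Lower bounds}

The term involving $\delta$ is standard. Let $A=\{0\}$. Compare $\alpha=0$ with the far vector that equals $\kappa+1$ on a uniformly random set of $\lceil\epsilon N\rceil$ bins and $0$ elsewhere. For fixed coins of the tester, this set avoids the at most $s^*$ bins read on input $0$ with probability at least $(1-\epsilon)^{s^*}-o(1)$, as $N\to\infty$. Hence $\delta\ge(1-\delta)(1-\epsilon)^{s^*}$. As $1-\delta\ge\sqrt\delta$ and $1-\epsilon\ge e^{-2\epsilon}$,
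\begin{equation}\label{eq:conf}
s^*\ge\frac{\log(1/\delta)}{4\epsilon}.
\end{equation}

The terms involving $d$ all come from one construction. It uses codes of large dual distance, as in \cite{BHR}, and the inclusion--exclusion argument for limited independence of \cite{EGLNV}.

\begin{lemma}\label{lem:lower}
Let $0<\theta\le1/2$, let $r\ge(2e/\theta)^2$ be a power of two, and let $h\ge1$ be an integer with $b:=rh\le1/(2\epsilon)$. Let $M>0$, let $p\ge1$ be an integer, and let $G$ be a real $r\times r$ matrix of rank at most $p$ such that:
\begin{enumerate}
\item[(a)] $|G(u,v)|\le1$ for $u\ne v$, and $|G(u,u)-M|\le1$ for all $u$; if $h>1$, also $|G(u,u)|\le1$;
\item[(b)] $M-\sum_u\pi(u)G(u,v)>\kappa$ whenever $\pi\in\Sigma_r$ and $\pi(v)<\theta$.
\end{enumerate}
Then $s^*\ge c_\theta\,bd/p$, where $c_\theta>0$ depends only on $\theta$.
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1/4)$ with $H_2(2\gamma)+2\gamma\le\theta/16$, where $H_2$ is the binary entropy in bits. Put $t=\lfloor d/p\rfloor$ and $\ell=\lfloor\gamma t\rfloor$. If $t\le1/\gamma$, then $bd/p\le(1+1/\gamma)/(2\epsilon)$, and \eqref{eq:conf} suffices. So assume $t>1/\gamma$. Then $t>16/\theta$, $\ell\ge1$ and $\ell\ge\gamma t/2$. We show that $s^*>\ell b/40$.

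\emph{The code.} Identify $[r]$ with the field $\F_r$, and let $D=\lfloor\theta t/8\rfloor>\theta t/16$. Draw $v_1,\dots,v_t\in\F_r^D$ independently and uniformly. The probability that some $2\ell$ of them are linearly dependent is at most
\[
\binom t{2\ell}r^{2\ell-D}\le r^{tH_2(2\gamma)+2\gamma t-D}<1.
\]
Fix a choice for which this does not happen, and let $\mathcal C=\{(f\cdot v_j)_{j\le t}:f\in\F_r^D\}$. Then $|\mathcal C|\le r^{\theta t/8}$, and any $2\ell$ coordinates of a uniform codeword are independent and uniform.

\emph{The instance.} There are $N=tb$ bins $(j,v,w)\in[t]\times[r]\times[h]$. Those with first index $j$ form block $j$. Let $A$ be the convex hull of the vectors
\[
a^u(j,v,w)=G(u_j,v),\qquad u\in\mathcal C.
\]
Their restrictions to each block span a space of dimension at most $p$, so $\dim A\le tp\le d$.

Given $u\in[r]^t$ and $w\in[h]^t$, call $(j,u_j,w_j)$ the \emph{mark} of block $j$. Let $\alpha$ equal $M$ on the marks and $0$ elsewhere. We compare two laws, in both of which $w$ is uniform and independent of $u$. Under $\nu_0$, the word $u$ is uniform on $\mathcal C$. Under $\nu_1$, it is uniform on $[r]^t$. Under $\nu_0$, condition (a) gives $\|\alpha-a^u\|_\infty\le1$, so $\alpha\in V$.

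\emph{Under $\nu_1$, the test measure is usually far.} The word $u$ agrees with a given codeword in at least $t'=\lceil\theta t/2\rceil$ places with probability at most
\[
\binom t{t'}r^{-t'}\le\Big(\frac{2e}{\theta r}\Big)^{t'}\le r^{-\theta t/4}.
\]
So, with probability at least $1-r^{-\theta t/8}\ge0.9$, it agrees with every codeword in fewer than $\theta t/2$ places. Suppose so, and let $a\in A$. Write $a$ as a mixture over $\mathcal C$, and let $\pi_j$ be the law of the $j$th symbol in this mixture. Then $\sum_j\pi_j(u_j)<\theta t/2$, so $\pi_j(u_j)<\theta$ for more than $t/2$ blocks. By (b), $\alpha$ exceeds $a$ by more than $\kappa$ at their marks. Since $t/2=N/(2b)\ge\epsilon N$, the vector $\alpha$ is $(\epsilon,\kappa)$-far.

The probabilities that a tester returns TRUE under $\nu_0$ and under $\nu_1$ must therefore differ by at least $2/3-1/3-0.1>0.2$.

\emph{Few reads cannot distinguish the laws.} Consider a tester with $s\le\ell b/40$ reads, and fix its coins. Once at least $b/2$ distinct bins of a block have been read, we also reveal its mark. A \emph{history} records all reads, answers and revealed marks. Call a block \emph{exposed} if its mark has been read or revealed.

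Under $\nu_1$, given the history so far, the mark of an unexposed block is uniform on its unread bins, of which there are more than $b/2$. Each read thus hits the mark of an unexposed block with conditional probability at most $2/b$. At most $2s/b$ marks are revealed. The expected number of exposed blocks is then at most $4s/b\le\ell/10$. With $\nu_1$-probability at least $0.9$, at most $\ell$ blocks are exposed.

Fix a complete history $\tau$ whose set $E$ of exposed blocks has $|E|\le\ell$. It occurs exactly when the marks in $E$ take their recorded values and, for each $j\notin E$, the mark avoids the set $Q_j$ of bins read in block $j$. Put $\beta_j=|Q_j|/b$ for $j\notin E$. Then $\beta_j<1/2$ and $\sum_j\beta_j\le\ell/40$, so
\[
\nu_1(\tau)=b^{-|E|}\prod_{j\notin E}(1-\beta_j)\ge b^{-|E|}\,4^{-\ell/40}.
\]
Under $\nu_0$, the marks in $E$ also take their recorded values with probability $b^{-|E|}$. Given this, any $\ell$ of the other marks are independent and uniform. The inclusion--exclusion expansions of the conditional probability of avoiding all the $Q_j$ therefore agree, under the two laws, up to order $\ell$. By Bonferroni's inequalities, both probabilities lie between the truncations at orders $\ell-1$ and $\ell$. They differ by at most $(\sum_j\beta_j)^\ell/\ell!\le(e/40)^\ell$. Hence
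\[
\nu_0(\tau)\ge\Big(1-\big(e\,4^{1/40}/40\big)^\ell\Big)\nu_1(\tau)\ge0.9\,\nu_1(\tau).
\]
The two laws of the history are thus within total variation distance $1-0.9^2<0.2$. Averaging over the coins gives a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
First let $\kappa\ge1$ be arbitrary. Take $\theta=1/2$, $h=1$ and $M=2\kappa+1$. Lemma~\ref{lem:lower} then allows any power of two $r$ with $128\le r\le1/(2\epsilon)$. Any $G$ with diagonal $M$ and other entries in $[-1,1]$ satisfies (a). It satisfies (b) too, since for $\pi(v)<1/2$,
\[
M-\sum_u\pi(u)G(u,v)\ge(M-1)(1-\pi(v))>\kappa.
\]
The choice $r=p=128$ and $G=MI$ gives $s^*\ge cd$.

Next, take the largest allowed $r$, so that $r>1/(4\epsilon)$, and let $p=\lceil4M^2\log r\rceil$. Draw $r$ independent uniform vectors from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, a given pair has inner product outside $[-1/M,1/M]$ with probability at most $2e^{-p/(2M^2)}\le2/r^2$. There is thus a choice with no such pair. Let $G$ be $M$ times its Gram matrix. The lemma gives $s^*\ge cd/(\kappa^2\epsilon\log(1/\epsilon))$. Together with \eqref{eq:conf}, this proves the lower bound in (iii), and hence that in (i) for $\kappa>3$.

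Finally, let $\kappa<3$. Take $\theta=\min\{1,3-\kappa\}/2$, and let $r$ be the least power of two with $r\ge(2e/\theta)^2$. Both depend only on $\kappa$. If $\epsilon>1/(2r)$, the bound $s^*\ge cd$ is already of order $d/\epsilon$. Otherwise, take $h=\lfloor1/(2\epsilon r)\rfloor$, so that $b\ge1/(4\epsilon)$. Let $M=2$ and $p=r$, and let $G$ equal $1$ on the diagonal and $-1$ elsewhere. Condition (a) holds. So does (b), because for $\pi(v)<\theta$,
\[
M-\sum_u\pi(u)G(u,v)=3-2\pi(v)>\kappa.
\]
Thus $s^*\ge c_\theta d/(4r\epsilon)$. With \eqref{eq:conf}, this completes the proof.
\end{proof}

The proofs of the upper bounds do not use that the bins have equal tolerances or equal weights. Tolerances $\Delta_i>0$ are handled by rescaling each coordinate. A known probability weight on the bins can replace the uniform one in Definition~\ref{def:far}, in \eqref{eq:net} and in the draws.

\section{Conclusions}

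Theorem~\ref{thm:main} replaces \eqref{eq:old} by matching upper and lower bounds, for convex families of references of any dimension and every fixed $\kappa\ne3$. Below three times the tolerance, uniform subsampling is optimal in the worst case. Above it, choosing the bins saves a factor of order $\log(1/\epsilon)$ in the coefficient of $d$, and no more. By part (iii), deviations of $\sqrt d$ times the tolerance take $\Theta(d+\epsilon^{-1}\log(1/\delta))$ reads. Whenever one of our testers reports bias, the bins it has read are a certificate that can be checked independently.

Some questions remain open. At $\kappa=3$, our bounds differ by a factor $O(\log\log(1/\epsilon))$, and for growing $\kappa$ by a factor of up to $O(\log(1/\epsilon))$. We do not know whether a non-adaptive tester can match Algorithm~\ref{alg:main}. Finally, our results count reads only. We do not claim that anchor sets can be found, or that Algorithm~\ref{alg:main} can be run, in polynomial time.

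\end{document}
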